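# Optimal Black-Box Linearization of Nonnegative Polynomial Costs, with an Application to Quadratic Set Covering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Escoffier and Hammer observed that a hardness ratio $\rho$ for Set Covering becomes $\rho^2$ when the cost is quadratic. We study the converse transfer, of algorithms, for every 0-1 minimization problem with positive optimum and every homogeneous cost $f$ of fixed degree $d$ with nonnegative coefficients. It is governed by the *concavity gap* $\kappa(f)$, the largest factor by which a convex combination of nonnegative points can be cheaper than all of them.

When $\kappa(f)$ is bounded, any $\rho$-approximation for nonnegative linear costs yields, in quasi-polynomial time, a $(1+\varepsilon)\kappa(f)\rho^d$-approximation for $f$. For every $f$, once its variables may be duplicated, a black-box reduction needs exponentially many calls to reach $(1-\varepsilon)\kappa(f)\rho^d$.

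If the Hessian of $f$ has at most $r$ positive eigenvalues throughout the nonnegative orthant, with $r$ fixed, then $\kappa(f)\le r^{d-1}$ and the reduction is polynomial, whatever the rank. For these costs we obtain a polynomial approximation scheme over polytopes. In degree two we also obtain the threshold $\ln^2 n$ for Quadratic Set Covering and a randomized scheme for Quadratic Assignment.

## 1 Introduction

An instance of Set Covering consists of $n$ elements and $m$ sets, and asks for a cheapest family of sets whose union contains every element. Motivated by the selection of patterns in Logical Analysis of Data, Escoffier and Hammer [12] replaced the linear cost by a quadratic cost $s^tWs$ with nonnegative weights. They proved that even exponential ratios are then NP-hard to achieve, whereas convex costs admit ratio $O(\log^2 n)$. Their lower bound for convex costs comes from squaring a linear cost, which turns hardness $\rho$ into hardness $\rho^2$.

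This article is about the converse. Suppose that a problem is $\rho$-approximable for all nonnegative linear costs. For which quadratic or polynomial costs does this alone give an algorithm, and with what ratio? The earlier reductions of this generality that we know require the cost to depend on a bounded number of linear functions. This excludes most pairwise costs, for instance distances between the selected objects.

There is one evident obstacle. A linear cost never prefers a mixture of solutions to the best of them, while a polynomial $f$ may prefer it by some factor. Call the largest such factor $\kappa(f)$. For homogeneous costs of fixed degree $d$ with nonnegative coefficients and bounded $\kappa(f)$, we show that nothing else is lost: the best ratio of a quasi-polynomial black-box reduction is

$$\kappa(f)\,\rho^d,$$

up to a factor arbitrarily close to 1. The upper bound assumes a positive optimum, as in [12]. The lower bound allows variables to be duplicated, which does not change $\kappa(f)$.

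Section 2 reviews earlier work, defines $\kappa$ and bounds it in several cases. It is at most 2 for metric weights. It is at most $r^{d-1}$ if the *index* of $f$, the largest number of positive eigenvalues of its Hessian on the nonnegative orthant, is at most $r$.

Section 3 gives the lower bounds.

Section 4 proves the main result, Theorem 7. The reduction computes a list of linear costs from $f$ alone, without seeing the feasible set, solves the problem for each of them, and keeps the best answer. It takes polynomial time when the index is bounded.

Section 5 treats problems for which the factor $\kappa(f)$ can be removed. For bounded index, Quadratic Set Covering is approximable within $(1+\varepsilon)\ln^2 n$, which is tight unless $P=NP$. Minimization over a polytope has a polynomial approximation scheme, and Quadratic Assignment has a randomized one.

Section 6 discusses the quasi-polynomial running time and what remains open.

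## 2 Preliminaries

### 2.1 Approximation and nonlinear costs

A *feasible set* is a nonempty compact set $X\subseteq[0,1]^m$. For a cost $f$, put $opt=\min_X f$. A point $z\in X$ is *$\rho$-approximate* if $f(z)\le\rho\cdot opt$.

**Definition 1** *A $\rho$-oracle for $X$ receives a rational vector $c\ge0$ and returns a $\rho$-approximate point for the cost $c\cdot x$. A black-box reduction is an algorithm that knows $f$ and has access to $X$ only through a $\rho$-oracle.*

The closest earlier results are the following.

- Set Covering is NP-hard to approximate within $(1-\varepsilon)\ln n$ [10]. By [12, Proposition 5], ratio $(1-\varepsilon)\ln^2n$ is therefore NP-hard for the cost $(\sum_i s_i)^2$.
- Approximation schemes are known for a product of two nonnegative linear costs [14], and for classes of monotone functions of boundedly many linear costs [15, 18]. For quasi-concave functions they enumerate linear objectives from a grid, as we do. Berstein et al. [6] treat ray-concave functions of boundedly many linear costs. General concave minimization admits no approximation ratio unless $P=NP$ [18].
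- Quadratic programs with boundedly many *negative* eigenvalues have approximation schemes in which the error is measured against the range of the objective [22, 9]. In fixed dimension, there is a scheme for integer minimization of forms with at most one positive or at most one negative eigenvalue [16]. Distances of negative type, whose matrices have one positive eigenvalue, are exploited for maximization in [8].
- Enumerating small samples gives *additive* guarantees when the coefficients are bounded [2, 17, 5]. Rescaling the variables extends such guarantees to metric-like maximization problems [13].

We use the sampling idea of the last item. The difficulty is that a minimum can be exponentially smaller than the coefficients, and that a suitable rescaling depends on the unknown optimal solution.

### 2.2 The concavity gap

A *form* is a nonzero homogeneous polynomial $f$ of degree $d\ge2$ with nonnegative integer coefficients. We write $f(x)=F(x,\dots,x)$ with $F$ symmetric and multilinear. Let $N$ be the encoding length of $f$, and let $\Lambda=f(\mathbf 1)$.

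**Definition 2** *The concavity gap $\kappa(f)$ is the least $\kappa$ such that*

$$\min_k f(x_k)\le\kappa\, f\Big(\sum_k\lambda_kx_k\Big)$$

*for every finite convex combination of vectors $x_k\ge0$.*

Thus $\kappa(f)\ge1$, with equality exactly when $f$ is quasi-concave on $\mathbb R^m_+$. Carathéodory's theorem shows that $\kappa(f)$ is finite. For any vectors $x_k\ge0$,

$$\sum_k f(x_k)^{1/d}\le\Big(\kappa(f)\,f\Big(\sum_kx_k\Big)\Big)^{1/d}.\tag{1}$$

To see this, discard the vectors of cost zero and apply the definition to $x_k/f(x_k)^{1/d}$, with coefficients proportional to $f(x_k)^{1/d}$.

**Definition 3** *The index of a polynomial is the largest number of positive eigenvalues of its Hessian at a point of $\mathbb R_+^m$.*

Forms of index 1 include the Lorentzian polynomials [7]. They also include $\sum_{i,j}D_{ij}x_ix_j$ when $D$ is an $\ell_1$, Euclidean or squared Euclidean distance in any dimension, since such a form is nonpositive on the hyperplane $\sum_i x_i=0$ (see [8]). The index of a sum is at most the sum of the indices.

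A nonhomogeneous polynomial can be homogenized with a new variable $x_0$, fixed to 1 in $X$. This adds one row and one column to the Hessian and raises the index by at most 1.

**Proposition 4**

1. *If $f$ has index at most $r$, then $\kappa(f)\le r^{d-1}$. Equality holds for $x_1^d+\dots+x_r^d$.*
2. *If $D$ is a metric, then $\kappa(x^tDx)\le2$.*
3. *If $A$ is the adjacency matrix of a graph with stability number $\alpha$, then $\kappa(x^t(I+A)x)=\alpha$.*
4. *For quadratic forms, $\kappa(f+f')\le\kappa(f)+\kappa(f')$.*

For the first claim we adapt the support argument of Motzkin and Straus [19]. By scaling, assume $f(x_k)\ge1$ for all $k$, and put $g(\lambda)=f(\sum_k\lambda_kx_k)$. Then $g$ has index at most $r$, and $g(\lambda)\ge\sum_k\lambda_k^d$ for $\lambda\ge0$.

Fix $p>1$, and let $\lambda$ minimize $g$ on $\{\lambda\ge0:\|\lambda\|_p=1\}$. Let $H$ be the Hessian of $g$ at $\lambda$, restricted to the support of $\lambda$. Consider $v\ne0$ on this support with $\sum_k\lambda_k^{p-1}v_k=0$. For some $\gamma>0$ and all small $|s|$ we have $\|\lambda+sv\|_p\ge1+\gamma s^2$, and so

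$$g(\lambda+sv)\ge(1+\gamma s^2)^dg(\lambda).$$

Hence $\nabla g(\lambda)\cdot v=0$ and $v^tHv>0$. Euler's identity gives $\lambda^tHv=0$ and $\lambda^tH\lambda>0$. Thus $H$ is positive definite, and the support has at most $r$ elements. It follows that $g(\lambda)\ge r^{1-d}\|\lambda\|_1^d\ge r^{1-d}$. Therefore $g(\mu)\ge r^{1-d}\|\mu\|_p^d$ for all $\mu\ge0$, and we let $p$ tend to 1. For the equality case, average the $r$ unit vectors.

For the second claim, the triangle inequality gives $\|y\|_1\,x^tDx\le2\|x\|_1\,x^tDy$ for $x,y\ge0$. Multiplying by the symmetric inequality yields $x^tDy\ge\frac12\sqrt{f(x)f(y)}$. It remains to expand $f(\sum_k\lambda_kx_k)$.

For the third, $\|x\|_1^2/\alpha\le f(x)\le\|x\|_1^2$ on $\mathbb R^m_+$ by [19], so $\kappa\le\alpha$. The unit vectors of a maximum stable set give equality.

The fourth follows from (1), the inequality $\sqrt{f+f'}\le\sqrt f+\sqrt{f'}$, and Cauchy–Schwarz. ∎

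## 3 Lower bounds

Let $f^{[b]}$ be obtained from $f$ by replacing each variable with the sum of a *block* of $b$ new variables. This operation, which we call duplication, preserves the concavity gap and the index.

**Proposition 5** *For every form $f$, every $\rho\ge1$ and every $\varepsilon\in(0,1)$, there is $\gamma>0$ such that the following holds for large $b$. No randomized black-box reduction making at most $2^{\gamma b}$ calls achieves ratio $(1-\varepsilon)\kappa(f)\rho^d$ for $f^{[b]}$, with probability at least $1/2$, for all $X\subseteq\{0,1\}^{mb}$ with positive optimum and all $\rho$-oracles.*

We hide a random solution, as in the lower bounds for submodular costs of [21].

Choose a convex combination $p=\sum_k\lambda_kx_k$ with $\min_kf(x_k)>(1-\varepsilon/2)\kappa(f)f(p)$. Then $f(p)>0$. Choose $\delta\in(0,1)$ with $(1-\delta)^d(1-\varepsilon/2)>1-\varepsilon$. Scale all these vectors by a common factor so that every coordinate of every $\rho x_k$ is at most $\delta/2$.

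A 0-1 vector is *visible* if, for some $k$, it has exactly $\lfloor(1-\delta)\rho bx_{ki}\rfloor$ ones in each block $i$. The *hidden* vector $z^*$ has $\lceil bp_i\rceil$ ones in block $i$, placed uniformly at random. Let $X$ consist of $z^*$ and all visible vectors. For large $b$ the optimum is positive, and each visible vector costs more than $(1-\varepsilon)\kappa(f)\rho^d f^{[b]}(z^*)$. A successful reduction must therefore output $z^*$.

Fix $c\ge0$. In each block, call the $\lfloor\delta b/2\rfloor$ variables of smallest weight *cheap*, and let $\omega_i$ be the largest weight of a cheap variable in block $i$. For each $k$, some visible vector of type $k$ uses only cheap variables. Averaging with the coefficients $\lambda_k$ shows that the lightest visible vector has weight at most

$$(1-\delta)\rho b\sum_ip_i\omega_i .$$

By Hoeffding's inequality for sampling without replacement, with probability $1-e^{-\Omega(b)}$ at most a fraction $\delta$ of the ones of $z^*$ in each block are cheap. In that event $c\cdot z^*\ge(1-\delta)b\sum_ip_i\omega_i$, so the lightest visible vector is a valid answer.

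Let the oracle give this answer whenever it is valid, and $z^*$ otherwise. Fix the random bits of the reduction, and consider the run in which every answer is the lightest visible vector. Its queries and its output do not depend on $z^*$. For small $\gamma$, a union bound shows that the true run coincides with it with probability $1-o(1)$. Its output equals $z^*$ with probability $o(1)$. ∎

The degree of our polynomial running time will grow with the index. This is unavoidable under a standard assumption, even for algorithms that are not black-box.

**Proposition 6** *Let $q$ be a polynomial. Unless $FPT=W[2]$, Quadratic Set Covering with index at most $r$ is not approximable within $2^{q(n)}$ in time $\varphi(r)$ times a fixed polynomial, for any computable $\varphi$.*

Deciding whether $r$ sets suffice to cover the elements is $W[2]$-hard [11]. Make $r$ copies of each set $i$, with variables $s_{1i},\dots,s_{ri}$, and take the cost

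$$\sum_{k=1}^r\sum_{i,j}\big(1+M(i-j)^2\big)s_{ki}s_{kj},\qquad M=r2^{q(n)}.$$

On the subspace of codimension $r$ where $\sum_is_{ki}=0$ for all $k$, it equals $-2M\sum_k(\sum_i i\,s_{ki})^2$. So its index is at most $r$.

A cover by at most $r$ sets gives a solution of cost at most $r$. If there is no such cover, every solution uses two variables with the same $k$ and costs more than $M$. ∎

## 4 Positive results

**Theorem 7** *Fix $d\ge2$, $K\ge1$ and $\varepsilon>0$. There are a constant $t$ and a deterministic algorithm with the following property. Given a form $f$ of degree $d$ with $\kappa(f)\le K$, the algorithm computes in time $N^{O(\log 2m)}$ a list $L$ of nonnegative linear costs.*

*Let $X$ be any feasible set with $opt\ge1$, and let $\rho\ge1$. For each $c\in L$, let $z_c\in X$ be any $\rho$-approximate point for $c$. Then:*

*(a) some average of $t$ of the points $z_c$, repetitions allowed, has cost at most $(1+\varepsilon)\rho^d\,opt$;*

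*(b) some point $z_c$ has cost at most $(1+\varepsilon)\kappa(f)\rho^d\,opt$.*

*For forms of index at most a fixed $r$, the same holds with polynomial running time.*

For $X\subseteq\{0,1\}^m$, the condition $opt\ge1$ only says that the optimum is not zero. Part (b) follows from (a) by Definition 2.

A *slice* of $F$ is a linear function $x\mapsto F(x,e_{j_1},\dots,e_{j_{d-1}})$. For $d=2$ it is a row of the symmetric cost matrix. The list will consist of the combinations of few slices with coefficients on a geometric grid. Lemmas 8 to 10 serve only to analyze this list, so the objects they provide need not be computed.

Variables absent from $f$ receive weight zero and are projected out. We thus assume that every variable occurs in $f$. We fix an optimal point $x^*\in X$.

### 4.1 Rescaling the variables

Put $C_0=4\cdot3^dK$ and $M=12\cdot2^dK\Lambda^2$.

**Lemma 8** *There is a vector $a>0$ such that:*

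1. *$F(e_{i_1},\dots,e_{i_d})\le a_{i_1}\cdots a_{i_d}$ for every tuple, and every $j$ belongs to a tuple for which equality holds;*
2. *$(a\cdot x^*)^d\le C_0\,opt$;*
3. *$1/(d!\,M^{d-1})\le a_j\le M$ for every $j$.*

Let $\tau=1/(2^d\Lambda)$ and $x^\circ=x^*+\tau\mathbf 1$. Since $x^*\in[0,1]^m$,

$$f(x^\circ)\le opt+((1+\tau)^d-1)\Lambda\le2\,opt.$$

Let $U$ be the convex hull of $\{x\ge0:f(x)\ge1\}$. Definition 2 gives $f\ge1/K$ on $U$. With $R=(4K\,opt)^{1/d}$, the point $x^\circ/R$ has cost at most $1/(2K)$, so a hyperplane separates it from $U$. Its normal $\ell$ is nonnegative because $U+\mathbb R_+^m\subseteq U$. As $x^\circ>0$, we may normalize it so that $\ell\cdot x^\circ=R$ and $\ell\cdot x\ge1$ on $U$. By homogeneity,

$$f(x)\le(\ell\cdot x)^d\qquad\text{for all }x\ge0.$$

Every $\ell_j$ is positive, since $f(\mathbf 1+se_j)$ is unbounded in $s$. Substituting $x=\sum_{k=1}^d e_{i_k}/\ell_{i_k}$ gives

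$$d!\,F(e_{i_1},\dots,e_{i_d})\le d^d\,\ell_{i_1}\cdots\ell_{i_d}.$$

Since $d^d/d!\le3^d$, the vector $a=3\ell$ satisfies the inequalities of item 1. Lower its coordinates one after another, each as far as these inequalities allow. Each coordinate stops at a positive value, in a tuple where equality holds, and later steps preserve this equality.

Now $a\cdot x^\circ\le3R$. This proves item 2, and it gives $a_j\le3R/\tau\le M$ because $opt\le\Lambda$. A nonzero entry of $F$ is at least $1/d!$, so an equality involving $j$ gives the lower bound on $a_j$. ∎

From now on we use the coordinates $u_j=a_jx_j$. In them, the cost is written $g(u)=G(u,\dots,u)$ and the optimal point is $u^*$. The concavity gap and the index are unchanged. All entries of $G$ lie in $[0,1]$, every $j$ occurs in an entry equal to 1, and

$$\|u^*\|_1^d\le C_0\,opt.\tag{2}$$

A slice of $G$ is a slice of $F$ divided by $a_{j_1}\cdots a_{j_{d-1}}$. We identify a linear function with its coefficient vector in the coordinates $u$, and write $\Delta=\{u\ge0:\|u\|_1=1\}$.

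### 4.2 A point where all partial derivatives are large

The algorithm does not know $a$. The next lemma shows that a single gradient of the cost reveals all of $a$ up to a constant factor. Put $s=3^{-d}/K$ and $\theta=2s^d/d$.

**Lemma 9** *There is $w\in\Delta$ such that $G(e_j,w,\dots,w)\ge\theta$ for every $j$.*

For each $j$, choose an entry $G(e_j,e_{i_1},\dots,e_{i_{d-1}})=1$, and let $v_j$ be the average of $e_{i_1},\dots,e_{i_{d-1}}$. Then

$$G(e_j,v_j,\dots,v_j)\ge\frac{(d-1)!}{(d-1)^{d-1}}\ge3^{1-d}.$$

Consequently the point $y_j=(1-s)e_j+sv_j$ satisfies

$$g(y_j)\ge d(1-s)s^{d-1}3^{1-d}\ge3Ks^d.$$

For $\mu\in\Delta$, put $w(\mu)=\sum_j\mu_jy_j=(1-s)\mu+s\nu$, where $\nu=\sum_j\mu_jv_j\in\Delta$. Let $\Gamma(\mu)$ be the vector $G(\cdot,w(\mu),\dots,w(\mu))$.

Definition 2 gives $g(w(\mu))\ge3s^d$. On the other hand, replacing the $d$ arguments $w(\mu)$ by $s\nu$ one at a time gives

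$$g(w(\mu))\le g(s\nu)+d\,\Gamma(\mu)\cdot\mu\le s^d+d\,\Gamma(\mu)\cdot\mu.$$

Hence $\Gamma(\mu)\cdot\mu\ge\theta$ for every $\mu\in\Delta$.

The map that sends $\mu$ to the Euclidean projection of $\mu-\Gamma(\mu)$ on $\Delta$ is continuous. By Brouwer's theorem it has a fixed point $\mu$. At this point $\Gamma(\mu)\cdot(\mu'-\mu)\ge0$ for all $\mu'\in\Delta$. Taking $\mu'=e_j$ gives $\Gamma_j(\mu)\ge\theta$, so $w=w(\mu)$ is as required. ∎

### 4.3 Gradients from few slices

**Lemma 10** *Let $\eta>0$. For every $w\in\Delta$, some average $h$ of $T$ slices of $G$ satisfies*

$$\|h-G(\cdot,w,\dots,w)\|_\infty\le\eta,$$

*where $T=\lceil\eta^{-2}\ln 2m\rceil$. If the index is at most $r$, one may instead take $T$ to depend only on $d$, $r$ and $\eta$.*

A slice whose $d-1$ indices are drawn independently from $w$ has expectation $G(\cdot,w,\dots,w)$. For the average of $T$ independent slices, Hoeffding's inequality bounds the probability of an error above $\eta$ in some coordinate by $2me^{-2T\eta^2}<1$. This proves the first statement.

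Now suppose that the index is at most $r$. For $z\in\Delta$, the matrix $H=G(\cdot,\cdot,z,\dots,z)$ has entries in $[0,1]$ and at most $r$ positive eigenvalues. We first write its entries as inner products of short vectors.

Choose a matrix $P$ with at most $r$ rows, linearly independent, such that $H$ is negative semidefinite on $\ker P$. Let $B$ index a column basis of $P$ of maximum absolute determinant (a barycentric spanner [3]). By Cramer's rule we can write $e_j=b_j+b'_j$, where $b'_j\in\ker P$ and $b_j$ is supported on $B$ with entries in $[-1,1]$. In particular $\|b'_j\|_1\le r+1$.

Since $-H$ is positive semidefinite on $\ker P$, there are vectors $\phi_j$ with $(b'_j)^tHb'_k=-\phi_j\cdot\phi_k$. They satisfy $\|\phi_j\|_2\le r+1$. Then

$$H_{jk}=(b'_j)^tHb'_k+(b'_j)^tHb_k+b_j^tHe_k=\alpha_j\cdot\beta_k,$$

where

$$\alpha_j=\big(-\phi_j,\ (Hb'_j)|_B,\ b_j|_B\big),\qquad \beta_k=\big(\phi_k,\ b_k|_B,\ (He_k)|_B\big).$$

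Both vectors have squared norm at most $2(r+1)^3$. Let $y$ be the empirical distribution of $l$ independent draws from $w$. Cauchy–Schwarz and the variance of an average give

$$E\|H(y-w)\|_\infty\le\max_j\|\alpha_j\|_2\;E\Big\|\sum_k(y_k-w_k)\beta_k\Big\|_2\le\frac{2(r+1)^3}{\sqrt l}.\tag{3}$$

If $d\ge3$ and $z_1,\dots,z_{d-2}\in\Delta$, put $z_S=\sum_{i\in S}z_i$. The polarization identity reads

$$G(\cdot,\cdot,z_1,\dots,z_{d-2})=\frac1{(d-2)!}\sum_{\emptyset\ne S\subseteq\{1,\dots,d-2\}}(-1)^{d-|S|}\,G(\cdot,\cdot,z_S,\dots,z_S).$$

Since $z_S/|S|\in\Delta$, the bound (3) holds for the matrix on the left with an extra factor at most $6^d$.

Take independent copies $y_1,\dots,y_{d-1}$ of $y$. Then $h=G(\cdot,y_1,\dots,y_{d-1})$ is an average of $l^{d-1}$ slices. Replace the arguments $w$ by $y_1,y_2,\dots$ in turn. At step $i$ the other arguments are independent of $y_i$, so the preceding bound applies. Summing over the steps,

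$$E\|h-G(\cdot,w,\dots,w)\|_\infty\le\frac{2d\,6^d(r+1)^3}{\sqrt l}.$$

This is at most $\eta$ for some $l$ depending only on $d$, $r$ and $\eta$. ∎

### 4.4 Proof of Theorem 7

We may assume that $\varepsilon\le1/2$ is rational, and it suffices to prove (a) with $1+O(\varepsilon)$ in place of $1+\varepsilon$. Define the constants

$$\delta=\varepsilon/C_0,\qquad\zeta=\delta(\theta/2)^d,\qquad\eta=\varepsilon\zeta,$$

and take $T$ from Lemma 10.

**The list.** Let $L$ consist of all combinations of at most $2T$ slices of $F$ whose coefficients are powers $(1+\varepsilon)^k$, with $k$ an integer and $|k|\le C_1\log2\Lambda$. The constant $C_1$ is specified below. This list is computed in time $N^{O(T)}$, which gives both running times.

**A perturbed cost.** By Lemmas 9 and 10, and since $\eta\le\theta/2$, some average $h_0$ of $T$ slices of $G$ has all its coordinates in $[\theta/2,1]$. Define

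$$\Phi(u)=g(u)+\delta\,(h_0\cdot u)^d.$$

Then $g\le\Phi$ on $\mathbb R^m_+$, and (2) gives $\Phi(u^*)\le(1+\varepsilon)\,opt$.

**The list approximates every gradient of $\Phi$.** For $p\in\Delta$, all coordinates of

$$\tfrac1d\nabla\Phi(p)=G(\cdot,p,\dots,p)+\delta(h_0\cdot p)^{d-1}h_0$$

lie in $[\zeta,2]$. Replace the first term by the average given by Lemma 10. This changes each coordinate by at most $\varepsilon\zeta$.

The result is a combination of $2T$ slices of $F$. By item 3 of Lemma 8, and because $m\le d\Lambda$, the logarithms of its coefficients are $O(\log2\Lambda)$ in absolute value. Round the coefficients up to powers of $1+\varepsilon$. For a large enough constant $C_1$ we obtain a member $c(p)$ of $L$ with

$$(1-\varepsilon)\,\tfrac1d\nabla\Phi(p)\ \le\ c(p)\ \le\ (1+\varepsilon)^2\,\tfrac1d\nabla\Phi(p).\tag{4}$$

Let $Z=\{z_{c(p)}:p\in\Delta\}$, a finite set written in the coordinates $u$. Put $\sigma=\rho(1+\varepsilon)^3/(1-\varepsilon)$. We have $c(p)\cdot z_{c(p)}\le\rho\,c(p)\cdot u^*$ and $\nabla\Phi(p)\cdot u^*>0$. By (4) and homogeneity, for every nonzero $p\ge0$ there is therefore $z\in Z$ such that

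$$\nabla\Phi(p)\cdot(z-\sigma u^*)<0.\tag{5}$$

**Exchanging the optimum.** Let $p$ minimize $\Phi$ over the convex hull of $Z\cup\{\sigma u^*\}$. All these points are nonnegative and nonzero, so $p\ne0$.

Suppose that a convex combination representing $p$ puts positive weight on $\sigma u^*$. Moving a little of this weight to the point $z$ of (5) would decrease $\Phi$, which is impossible. Hence $p$ lies in the convex hull of $Z$, and

$$g(p)\le\Phi(p)\le\Phi(\sigma u^*)\le(1+O(\varepsilon))\,\rho^d\,opt.$$

**Reducing to $t$ points.** By (4), the coordinates of every $c(\cdot)$ lie in $[\zeta/2,5]$. Hence each $z\in Z$ satisfies $\|z\|_1\le10\rho\|u^*\|_1/\zeta$.

Draw $t$ independent points of $Z$, each with mean $p$, and let $\bar z$ be their average. Expand $g(\bar z)$ multilinearly as an average of $t^d$ terms. A term involving $d$ different draws has expectation $g(p)$. The other terms form a fraction at most $d^2/t$, and each is at most $(10\rho\|u^*\|_1/\zeta)^d$. By (2),

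$$E\,g(\bar z)\le g(p)+\frac{d^2}{t}\Big(\frac{10}{\zeta}\Big)^dC_0\,\rho^d\,opt.$$

For a large enough constant $t$, the last term is at most $\varepsilon\rho^d\,opt$. This proves (a). ∎

## 5 Consequences

### 5.1 Arbitrary feasible sets and polytopes

Proposition 5 and Theorem 7(b) together give the following classification.

**Corollary 11** *Let $\mathcal F$ be a class of forms of degree $d$ closed under duplication, let $\kappa^*=\sup_{f\in\mathcal F}\kappa(f)$, and fix $\rho\ge1$. For 0-1 problems with positive optimum and costs in $\mathcal F$, the infimum of the ratios achieved by quasi-polynomial black-box reductions is $\kappa^*\rho^d$. In particular, a constant ratio is achievable if and only if $\kappa^*$ is finite.*

For quadratic costs with at most $r$ positive eigenvalues, $r$ fixed, this infimum is $r\rho^2$, and it is approached in polynomial time. If $X$ is convex, the average in Theorem 7(a) is feasible and the factor $\kappa$ disappears.

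**Corollary 12** *Fix $d$, $r$ and $\varepsilon>0$. Let $f$ be a polynomial of degree at most $d$ and index at most $r$, with nonnegative rational coefficients. Let $X\subseteq[0,1]^m$ be a rational polytope on which $f$ is positive. Then a $(1+\varepsilon)$-approximate point can be found in polynomial time. For forms with bounded concavity gap, the same holds in quasi-polynomial time.*

Homogenize $f$ if necessary. By Carathéodory's theorem, each point of $X$ dominates $v/(m+1)$ for some vertex $v$. So the optimum is at least $2^{-b}$ for some $b$ polynomial in the input length. Scale $f$ to have integer coefficients and $opt\ge1$. Apply Theorem 7 with linear programming as the oracle, and try all $|L|^t$ averages. ∎

### 5.2 Quadratic Set Covering

We allow the cost $b\cdot s+q(s)$, where $q(s)=s^tWs$ and $b,W$ have nonnegative integer entries. The problem of [12] has this shape. As there, the optimum is assumed positive.

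**Proposition 13** *Fix $r$ and $\varepsilon>0$. If $q$ has index at most $r$, Quadratic Set Covering is approximable in deterministic polynomial time within $(1+\varepsilon)\ln^2n$, for $n$ large enough. It is approximable within $(1+\varepsilon)\varphi^2$ if each element lies in at most $\varphi$ sets. If only $\kappa(q)$ is bounded, the same ratios hold in quasi-polynomial time.*

The first ratio is tight unless $P=NP$, already for index 1, by the first item of Section 2.1.

Let $K$ bound $\kappa(q)$, and assume $\varepsilon<1/2$. Guess the largest diagonal weight $\omega=W_{ii}$ of a set in an optimal cover, and delete the sets with larger diagonal weight. Note that $\omega\le opt$.

The form $x_0(b\cdot x)+q(x)$ has concavity gap at most $K+1$ by Proposition 4, and its index exceeds that of $q$ by at most 1. With $x_0=1$ it is positive on fractional covers, because their supports are covers. Corollary 12 thus gives a fractional cover $x$ with $b\cdot x+q(x)\le(1+\varepsilon)\,opt$.

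We round $x$ in the two ways used in [12]. Selecting the sets with $x_i\ge1/\varphi$ gives the second ratio.

For the first, apply (1) to the vectors $x_ie_i$:

$$\sum_iW_{ii}x_i\le\sqrt\omega\sum_i\sqrt{q(x_ie_i)}\le\sqrt{\omega Kq(x)}\le(1+\varepsilon)\sqrt K\,opt.$$

Select each set independently with probability $\min(1,\lambda x_i)$, where $\lambda=\lceil\ln(n/\varepsilon)\rceil$. The expected number of uncovered elements is at most $\varepsilon$. The expected cost is at most

$$V=\lambda^2\big(b\cdot x+q(x)\big)+\lambda\sum_iW_{ii}x_i\le(1+\varepsilon)(\lambda^2+\lambda\sqrt K)\,opt.$$

Add to the cost a penalty $2V$ for each uncovered element. The method of conditional expectations finds a selection of total value at most $(1+2\varepsilon)V<2V$. This selection is a cover, and rescaling $\varepsilon$ completes the proof. ∎

### 5.3 Quadratic Assignment

The factor $r$ can also be removed when solutions of a prescribed weight can be found. For integer weights written in unary, this takes polynomial time for spanning trees [4] and randomized polynomial time for perfect matchings [20]. Quadratic Assignment is the case of perfect matchings in a complete bipartite graph.

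**Proposition 14** *For quadratic forms of bounded index and positive optimum, there is a polynomial approximation scheme over the spanning trees of a graph, and a randomized one over its perfect matchings.*

Keep the notation of Section 4 with $d=K=2$ replaced by $d=2$ and $K=r$, where $r$ bounds the index. Let $\eta\le\theta/2$ be a small constant. The constants in $O(\cdot)$ below do not depend on $\eta$.

Apply Lemmas 9 and 10, and round the coefficients up to powers of $1+\eta$. A list of polynomial size then contains linear functions $\ell$ and $h$ which satisfy, in the coordinates $u$,

$$\theta/2\le\ell_j\le2\ \text{ for all }j,\qquad\big\|h-G(\cdot,u^*/\|u^*\|_1)\big\|_\infty\le2\eta.$$

Guess these functions, and a power of two $\beta$ with $\ell(x^*)\le\beta\le2\ell(x^*)$. By (2), $\beta^2=O(opt)$.

Work now in the original coordinates. Rational diagonalization gives a matrix $P$ with at most $r$ rows, linearly independent, such that $f\le0$ on $\ker P$. Among the columns $Pe_j/\ell(e_j)$, choose a basis of maximum absolute determinant, and turn it into the identity by row operations. Then $|P_{ij}|\le\ell(e_j)$ for all $i,j$.

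Delete the edges with $\ell(e_j)>\beta$, which $x^*$ does not use. All remaining coefficients of $\ell$, of $h$ and of the rows of $P$ are $O(\beta)$. Round them down to multiples of $\eta\beta/m$, and guess the values of these at most $r+2$ rounded functions at $x^*$. There are polynomially many guesses.

Using a large enough base, encode these equations as one equation with polynomially bounded integer weights. The weights can be made nonnegative by a shift, since all solutions have the same size. For the right guess, we find a solution $z$ on which each unrounded function is within $\eta\beta$ of its value at $x^*$.

Let $v$ be $z-x^*$ in the coordinates $u$. The bound for $\ell$ gives $\|v\|_1=O(\beta)$, and the bound for $h$ then gives $G(u^*,v)=O(\eta\beta^2)$. The bound for $P$ lets us write $v=v'+v''$, where $v'$ corresponds to a vector of $\ker P$, and $v''$ is supported on the basis with $\|v''\|_1=O(\eta\beta)$. Since $g(v')\le0$,

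$$f(z)-f(x^*)=2G(u^*,v)+g(v')+2G(v,v'')-g(v'')\le O(\eta)\,opt.$$

It remains to take $\eta$ small enough. ∎

## 6 Discussion

For costs with bounded concavity gap, Theorem 7(a) cannot be made polynomial under the Exponential Time Hypothesis. Under that hypothesis, the value of a free two-player game cannot be estimated within every additive constant in polynomial time [1].

Indeed, take one variable for each question and answer of each player. Let $X$ describe the randomized strategies, scaled so that each player has total mass 1, shared equally among that player's questions. The form

$$f(x)=\Big(\sum_ix_i\Big)^2+4\sum_{\text{rejected pairs }(i,j)}x_ix_j$$

lies between $\|x\|_1^2$ and $2\|x\|_1^2$ on the nonnegative orthant, so $\kappa(f)\le2$. On $X$ it equals 4 plus four times the probability of rejection. A polynomial version of (a) would therefore estimate the value of the game.

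This argument does not apply to Theorem 7(b). We do not know whether a list of polynomial size achieves $(1+\varepsilon)\kappa(f)\rho^d$ whenever $\kappa(f)$ is bounded. We have also made no attempt to optimize the exponents, which are large.

Finally, Proposition 5 concerns black-box reductions only. The convex cost $\sum_is_i^2$ has concavity gap $m$, and its duplications remain convex. So no black-box reduction gives a bounded loss for all convex costs, and the $O(\log^2n)$ algorithm of [12] has to use more about Set Covering than a linear oracle. It would be interesting to find a parameter that plays the role of $\kappa$ when the oracle can minimize convex quadratic costs.
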